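# Quasi-Convexity Meets Online Learning: The Minimax Regret of Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss is quasi-convex if its sublevel sets are convex. Sums of such losses can have exponentially many local minima. Over $T$ rounds in dimension $d$, the known bounds on the regret achievable with smooth quasi-convex losses range from $\sqrt T$ to about $\sqrt{dT}$. We close this gap: on a Euclidean ball, the minimax regret has order $\sqrt{T\log(2\min\{d,T\})}$. Our upper and lower bounds match up to universal constants in the dimension, horizon, radius, smoothness and gradient size. The upper bound rests on a Jensen inequality for smooth quasi-convex functions, applied to a martingale indexed by both time and scale. The lower bound hides the best decision in a nested sequence of subspaces. The results concern regret only, and our learner is not computationally efficient.

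## 1 Introduction

People have always judged decisions by scores that saturate. A wrong answer costs one mark however wrong it is, and a design that violates its specification is rejected whatever the margin. Learning theory has mostly replaced such scores by convex surrogates, for a good reason. With convex losses, online gradient descent has regret $O(\sqrt T)$ in every dimension (Zinkevich 2003), and this is optimal (Abernethy et al. 2008).

We ask how much of this guarantee survives when the losses are only *quasi-convex*. Our running example is a classifier that samples its answer from a softmax distribution. Its cross-entropy is convex in the parameters. Its probability of error is a bounded increasing function of the cross-entropy, so it is smooth and quasi-convex but in general not convex.

A single quasi-convex function can be minimized by normalized gradient descent (Nesterov 1984). Learning, however, concerns sums of losses, and a sum of quasi-convex functions can have exponentially many local minima (Auer et al. 1996).

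**Our contributions:** Consider quasi-convex losses whose gradients are $L$-Lipschitz and have norm at most $G$ at the origin. We prove that, on the ball of radius $R$ in $\mathbb R^d$, the minimax regret against the globally best fixed point is

$$
\Theta\Big(GR\sqrt T+LR^2\sqrt{T\log(2\min\{d,T\})}\Big)\qquad\text{for all } d,T\ge1 .
$$

As far as we know, no dimension-free bound was available for this class, nor any lower bound separating it from the convex case. Three difficulties have to be overcome.

The first is that Jensen's inequality fails, so averaging good decisions can produce a bad one. We show that the failure is only $O(\gamma^2)$ when the distribution being averaged is sub-Gaussian at scale $\gamma$, however large its diameter.

The second is that uniform convergence fails in high dimension, even for smooth convex losses (Feldman 2016). We instead approximate the best decision by posterior means at about $\log T$ scales. Bounding the scales separately loses logarithmic factors. We obtain the exact order by showing that all scales share one variance budget.

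The third is to show that the remaining logarithm is necessary. We construct an adversary that forces square-root regret in one phase while leaving the comparator free to choose any unit vector in a smaller subspace. It can therefore repeat the attack logarithmically many times.

For comparison, exponential weights gives regret of order $\sqrt{dT}$, up to logarithms, for arbitrary Lipschitz losses (Maillard and Munos 2010; Krichene et al. 2015). The factor $\sqrt d$ is necessary in that generality (Hazan 2019, Section 14.3.3). Oracle-based methods also depend polynomially on $d$ (Suggala and Netrapalli 2020). Dimension-free bounds are known for losses that depend on a single linear form (Rakhlin et al. 2015), and for local regret, which does not compare with the global optimum (Hazan et al. 2017).

The nearest earlier work is that of Hazan et al. (2015) on stochastic quasi-convex optimization. They assume that *minibatch averages* satisfy a local quasi-convexity condition, and they remark that the problem may be hard if only the individual losses are quasi-convex. Our setting differs in three respects: *(i)* we assume nothing about averages; *(ii)* the losses are adversarial; *(iii)* we assume smoothness and do not restrict computation. Corollary 1 shows that, for smooth losses, the general problem is statistically almost as easy as the convex one.

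Several ingredients have earlier sources. The passage to a Bayesian problem follows Abernethy et al. (2009) and Bubeck et al. (2015). Charging regret to information is due to Russo and Van Roy (2016), and chaining mutual information to Asadi et al. (2018). Proposition 1(a) uses the objective of entropy-constrained quantization (Chou et al. 1989) and is close in spirit to the decompositions of Eldan (2020). Proposition 1(b) resembles the density-restoring argument of Göös et al. (2017). For convex losses, Carmon et al. (2023) bound the variance of a Bregman divergence by its mean, an idea that Proposition 3 adapts. Our lower bound uses random subsets of a packing, as Feldman (2016) does.

Section 2 defines the problem, and Section 3 states the geometric inequalities. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes. The proofs are in Appendices A–C.

## 2 Smooth quasi-convex losses

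Fix $G\ge0$ and $L,R>0$. Let $\mathcal X\subset\mathbb R^d$ be a nonempty compact convex subset of the Euclidean ball of radius $R$ around the origin. Let $\mathcal Q$ be the class of differentiable functions $f:\mathbb R^d\to\mathbb R$ satisfying the following assumptions.

**Assumption (A1).** Every sublevel set $\{x:f(x)\le s\}$ is convex.

**Assumption (A2).** $\|\nabla f(0)\|\le G$, and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.

In round $t$, the learner has seen the functions $f_1,\dots,f_{t-1}$ and chooses a distribution $p_t$ on $\mathcal X$. The minimax regret is

$$
\mathrm{Reg}^*_T=\inf_{\text{learner}}\ \sup_{f_1,\dots,f_T\in\mathcal Q}\Big[\sum_{t=1}^T\mathbb E_{x\sim p_t}f_t(x)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x)\Big].
$$

We write $\ell=\log(2\min\{d,T\})$. Logarithms are natural, $a_\pm=\max\{\pm a,0\}$, and $C$ denotes a universal constant that may change from line to line.

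**Remark 1.** *(Applications)* In the running example, give each label $y$ a feature vector $\phi_y$ of norm at most one, and let $y^*$ be the correct label. The error probability is

$$
1-\frac{e^{\langle x,\phi_{y^*}\rangle}}{\sum_y e^{\langle x,\phi_y\rangle}} .
$$

It lies in $\mathcal Q$ with $G=2$ and $L=4$, for any finite number of labels. Another example is $1-\exp(-\mathrm{dist}(x,K)^2/2)$, a soft indicator of violating an arbitrary closed convex constraint $K$. Here $G=L=1$ suffices.

**Remark 2.** *(Randomization)* Deterministic learners have linear regret on the unit ball. If the learner plays $x_t$, take $f_t(x)=-\frac12\langle\sigma_te_1,x\rangle_+^2$, with the sign $\sigma_t$ chosen so that $f_t(x_t)=0$. One of the points $\pm e_1$ then has total loss at most $-T/4$.

**Remark 3.** *(Scaling)* Replacing $f$ by $x\mapsto f(Rx)/(LR^2)$ reduces the problem to $L=R=1$, with $G/(LR)$ in place of $G$. We use this normalization from now on, except in the statements of the theorems and the corollary.

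## 3 Loss approximation on localized distributions

The error of linearizing $f$ at $x$ is

$$
B_f(x,y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .
$$

By (A2), $|B_f(x,y)|\le\frac12\|y-x\|^2$. Expanding the definition gives

$$
B_f(x,y)=B_f(x',y)+B_f(x,x')+\langle\nabla f(x')-\nabla f(x),\,y-x'\rangle. \tag{1}
$$

For convex $f$, the error is never negative. For quasi-convex $f$, we will control its negative part on average over distributions of the following kind.

**Definition 1. (Localized distribution)** Let $\mu$ be a finitely supported distribution on $\mathbb R^d$ with mean $x$. Write $x_A$ for the mean of $\mu(\cdot\mid A)$. We call $\mu$ *$\gamma$-localized* if

$$
\|x_A-x\|^2\le\gamma^2\log\frac e{\mu(A)}\qquad\text{whenever }\mu(A)>0 .
$$

Taking $A$ to be a halfspace shows that, for $Y\sim\mu$, $\|v\|\le1$ and $s\ge0$,

$$
\mathbb P\big(\langle v,Y-x\rangle\ge\gamma s\big)\le e^{1-s^2}. \tag{2}
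$$

### Main results

The first proposition produces localized distributions. Here $H$ denotes entropy, and points of probability zero are discarded.

**Proposition 1. (Localization.)** Let $\gamma>0$.

(a) Let $U$ be a random vector on a finite probability space, and let $\mathcal P$ be a partition of the space. There is a refinement $\mathcal P'$ with

$$
\gamma^2H(\mathcal P'\mid\mathcal P)\le\mathbb E\big\|\mathbb E[U\mid\mathcal P']-\mathbb E[U\mid\mathcal P]\big\|^2
$$

such that, for every cell $D$ of $\mathcal P'$ and every nonempty $A\subseteq D$,

$$
\big\|\mathbb E[U\mid A]-\mathbb E[U\mid D]\big\|^2\le\gamma^2\log\frac e{\mathbb P(A\mid D)} .
$$

(b) Let $\mu$ be $\gamma$-localized with mean $x$, and suppose $\mu(D)\ge\eta>0$. There is a set $A\subseteq D$ of positive measure such that $\mu(\cdot\mid A)$ is $\sqrt2\gamma$-localized and $\|x_A-x\|^2\le2\gamma^2\log(e/\eta)$.

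*Proof.* See Appendix A.1. ∎

The next proposition is the only place where the upper bound uses (A1).

**Proposition 2. (Jensen inequality.)** Assume (A1) and (A2). There is a universal constant $C_1$ such that, if $Y$ has a $\gamma$-localized distribution with mean $x$, then

$$
\mathbb E\big[B_f(x,Y)_-\big]\le C_1\gamma^2 .
$$

In particular, $f(x)\le\mathbb Ef(Y)+C_1\gamma^2$.

*Proof.* See Appendix A.2. ∎

We also need the second moment of the error. The factor $\|Y-x\|^2$ in the following bound is what allows different scales to share a budget.

**Proposition 3. (Second moment.)** Let $Y\in\mathcal X$ have a $\gamma$-localized distribution with mean $x$, where $0<\gamma\le2$. Let $f$ be a random element of a finite subset of $\mathcal Q$, independent of $Y$. Put $\psi(y)=\mathbb Ef(y)-\min_{z\in\mathcal X}\mathbb Ef(z)$. Then

$$
\mathbb E\big[B_f(x,Y)^2\big]\le\mathbb E\Big[\|Y-x\|^2\big(\psi(Y)+C\gamma^2\big)\Big]+C\gamma^3 .
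$$

*Proof.* See Appendix A.3. ∎

## 4 Minimax algorithm for quasi-convex losses

**Reduction to a finite game:** Adding constants to the losses does not change the regret, so assume $f(0)=0$. On $\mathcal X$, the losses are then uniformly bounded and $(G+1)$-Lipschitz. By the Arzelà–Ascoli theorem, for each $\epsilon>0$ there is a finite set $\mathcal Q_\epsilon\subset\mathcal Q$ that approximates every loss within $\epsilon$, uniformly on $\mathcal X$. Let $\mathcal X_\epsilon\subset\mathcal X$ be a finite $\epsilon$-net.

> **Algorithm 1.**
>
> 1. Form the following finite zero-sum game. The adversary chooses a sequence in $\mathcal Q_\epsilon^T$. The learner chooses a rule mapping each history of losses to a point of $\mathcal X_\epsilon$. The payoff is the regret against $\mathcal X$.
> 2. Draw a rule from an optimal mixed strategy for the learner.
> 3. In round $t$, apply this rule to the approximations of $f_1,\dots,f_{t-1}$ in $\mathcal Q_\epsilon$.

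By von Neumann's minimax theorem, it suffices to give a good response to every prior on $\mathcal Q_\epsilon^T$.

### 4.1 Response to a prior

Fix a prior, and regard its support as a finite probability space. Let $\mathcal F_t$ be the partition generated by $f_1,\dots,f_t$. The response is

$$
x_t\in\arg\min_{x\in\mathcal X}\bar f_t(x),\qquad\text{where }\ \bar f_t(x)=\mathbb E[f_t(x)\mid\mathcal F_{t-1}]. \tag{3}
$$

### 4.2 Comparator estimation

Let $U$ be a minimizer of $\sum_tf_t$ over $\mathcal X$. To analyze (3), we consider observers who receive extra information about $U$. The observer at level $j$ receives enough to keep its posterior $\gamma_j$-localized. For an integer $J\ge1$, set

$$
\gamma_j=2^{1-j},\qquad r_j=\min\{1,\gamma_j\sqrt d\},\qquad\Lambda=\sum_{j=0}^Jr_j^2\log\frac{3e}{r_j}.
$$

Each term of $\Lambda$ is bounded by a constant, and $r_j$ decays geometrically once $\gamma_j\sqrt d<1$. Hence

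$$
\Lambda\le C\min\{J+1,\ \log(2d)\}. \tag{4}
$$

**Proposition 4. (Information cost.)** There are partitions $\mathcal P_t^j$, for $0\le t\le T$ and $0\le j\le J$, that become finer as either index grows and satisfy $\mathcal P_t^0=\mathcal F_t$. With $m_t^j=\mathbb E[U\mid\mathcal P_t^j]$, they have the following properties.

(i) If $\mathcal P$ refines $\mathcal P_t^j$, then on each cell of $\mathcal P_t^j$ the conditional distribution of $\mathbb E[U\mid\mathcal P]$ is $\gamma_j$-localized.

(ii) For every $t$ and every $j$, respectively,

$$
\sum_{j=1}^J\mathbb E\|m_t^j-m_t^{j-1}\|^2\le1,\qquad\sum_{t=1}^T\mathbb E\|m_t^j-m_{t-1}^j\|^2\le r_j^2 .
$$

(iii) The conditional mutual informations $I_{t,j}=I(f_t;\mathcal P_{t-1}^j\mid\mathcal F_{t-1})$ satisfy

$$
\sum_{j=1}^J\gamma_j^2\sum_{t=1}^TI_{t,j}\le\tfrac43\Lambda .
$$

*Proof.* See Appendix B.1. ∎

**On the number of levels $J$:** Stopping at level $J$ will cost $O(\gamma_J^2T)$ in approximation error, while the extra information will cost $O(\Lambda/\gamma_J^2)$. We balance these by taking $\gamma_J^2$ of order $\sqrt{\ell/T}$.

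### 4.3 Regret result

**Theorem 1.** Assume (A1) and (A2). For all $d,T\ge1$, Algorithm 1 with sufficiently small $\epsilon$ has regret at most

$$
GR\sqrt T+CLR^2\sqrt{T\log(2\min\{d,T\})}
$$

on every sequence of losses.

*Proof.* See Appendix B.2. ∎

**Corollary 1.** Let $f_1,\dots,f_T\in\mathcal Q$ be i.i.d. with mean $F$. Let $\hat x$ be the decision of Algorithm 1 in a uniformly random round. Then

$$
\mathbb EF(\hat x)-\min_{\mathcal X}F\le\frac{GR+CLR^2\sqrt\ell}{\sqrt T}.
$$

*Proof.* The decision in round $t$ is independent of $f_t$, and $\mathbb E\min_{\mathcal X}\sum_tf_t\le T\min_{\mathcal X}F$. Take expectations in Theorem 1 and divide by $T$. ∎

Assumption (A2) and the conclusion of Proposition 2 are preserved under averaging. Theorem 1 and Corollary 1 therefore also hold when each loss is an average of members of $\mathcal Q$, such as a minibatch loss.

## 5 Lower bound from nested subspaces

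The adversary proceeds in phases. At the start of a phase, the comparator is known to be a unit vector in some $n$-dimensional subspace. That subspace contains $e^{\Omega(n)}$ nearly orthogonal candidate subspaces, each of dimension proportional to $n$. The adversary secretly selects one and mixes two kinds of losses.

**Frequent losses** reward decisions of norm close to one, by an average amount of order $1/n$.

**Rare losses** occur with probability of order $1/n$. They charge a constant for a decision of norm close to one, unless it lies near a candidate from a random protected set. The selected candidate is protected slightly more often than the others.

The frequent losses force the learner to commit to a candidate, and the rare losses reveal too little to identify the right one. A phase of length $\tau\ge n^2$ then produces regret of order $\sqrt\tau$. All unit vectors in the selected subspace are equally good during this phase, so the next phase can start afresh inside it.

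**Theorem 2.** There is a universal constant $c_0>0$ such that, if $\mathcal X$ is the ball of radius $R$, then for all $d,T\ge1$,

$$
\mathrm{Reg}_T^*\ge c_0\Big(GR\sqrt T+LR^2\sqrt{T\log(2\min\{d,T\})}\Big).
$$

*Proof.* See Appendix C. ∎

## 6 Conclusions and Future Work

We determined the minimax regret of smooth quasi-convex losses up to universal constants. Relative to the convex guarantee $O((GR+LR^2)\sqrt T)$, the curvature term grows by a factor of order $\sqrt{\log(2\min\{d,T\})}$, and this growth is unavoidable.

Two questions remain. Our lower bound changes distribution between phases, so we do not know whether the logarithm in Corollary 1 is needed for i.i.d. losses. Also, Algorithm 1 is far from efficient. The class contains the sigmoid losses for which Shalev-Shwartz et al. (2011) give cryptographic evidence against polynomial-time learning, so it is natural to ask which subclasses admit efficient learners.

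# Appendix

## A Proofs for localized distributions

### A.1 Proof of Proposition 1

Let $h$ be the binary entropy function. We use the bound $h(p)\le p\log(e/p)$.

**(a)** Among the finitely many refinements of $\mathcal P$, choose $\mathcal P'$ to maximize

$$
\mathbb E\big\|\mathbb E[U\mid\mathcal P']\big\|^2-\gamma^2H(\mathcal P'\mid\mathcal P).
$$

Comparing with $\mathcal P$ itself, and using orthogonality of martingale increments, gives the entropy bound.

Let $A$ be a nonempty proper subset of a cell $D$, and put $p=\mathbb P(A\mid D)$. Splitting $D$ into $A$ and $D\setminus A$ increases the first term by at least

$$
\mathbb P(D)\,p\,\big\|\mathbb E[U\mid A]-\mathbb E[U\mid D]\big\|^2 .
$$

It increases the entropy by $\mathbb P(D)h(p)$. By maximality, the squared norm is at most $\gamma^2h(p)/p\le\gamma^2\log(e/p)$.

**(b)** Choose $A\subseteq D$ of positive measure to maximize

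$$
\Phi(A)=\|x_A-x\|^2+2\gamma^2\log\mu(A).
$$

Definition 1 gives $\gamma^2\log\mu(A)\le\gamma^2-\|x_A-x\|^2$. Therefore

$$
2\gamma^2\log\eta\le\Phi(D)\le\Phi(A)\le2\gamma^2-\|x_A-x\|^2,
$$

which is the required bound on $x_A$.

Now let $A'\subset A$ have conditional probability $p\in(0,1)$. Maximality gives $p\Phi(A')+(1-p)\Phi(A\setminus A')\le\Phi(A)$, which rearranges to

$$
p\|x_{A'}-x_A\|^2+(1-p)\|x_{A\setminus A'}-x_A\|^2\le2\gamma^2h(p).
$$

Hence $\|x_{A'}-x_A\|^2\le2\gamma^2\log(e/p)$. ∎

### A.2 Proof of Proposition 2

Write $\nabla f(x)=ag$ with $a\ge0$ and $\|g\|=1$. Put $W=Y-x$ and $z=\langle g,W\rangle$. We must bound the expected positive part of

$$
b:=-B_f(x,Y)=f(x)+az-f(Y).
$$

**Step 1: a bound that depends on the gradient.** Define $Z\ge0$ by

$$
a\gamma Z+\tfrac12\gamma^2Z^2=(f(x)-f(Y))_+ .
$$

For $s>0$, the event $\{Z\ge s\}$ says that $Y$ belongs to

$$
A=\{y:f(y)\le f(x)-a\gamma s-\tfrac12\gamma^2s^2\}.
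$$

Suppose this event has positive probability. By (A1), $x_A\in A$. By (A2),

$$
f(x_A)\ge f(x)-a\|x_A-x\|-\tfrac12\|x_A-x\|^2 .
$$

Together these give $\|x_A-x\|\ge\gamma s$, and Definition 1 yields

$$
\mathbb P(Z\ge s)\le e^{1-s^2}. \tag{5}
$$

The definition of $Z$ also gives

$$
b\le a\gamma\big(|z|/\gamma+Z\big)+\tfrac12\gamma^2Z^2. \tag{6}
$$

**Step 2: removing the gradient.** The curve $u(s)=\nabla f(x+sg)-\nabla f(x)$ is $1$-Lipschitz and has $u(0)=0$. It is therefore the integral of its derivative, and $\|u'(s)\|\le1$ almost everywhere. Set

$$
\sigma=|z|+\gamma,\qquad\Gamma=2\sigma^2+\int_{-\sigma}^{\sigma}|\langle u'(s),W\rangle|\,ds .
$$

Suppose $|s|\le\sigma$ and $f(Y)\le f(x+sg)$. By (A1), $f$ is at most $f(x+sg)$ on the segment from $x+sg$ to $Y$. Differentiating along this segment gives

$$
0\ge\langle\nabla f(x+sg),W-sg\rangle=a(z-s)+\langle u(s),W\rangle-s\langle u(s),g\rangle .
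$$

It follows that

$$
a(z-s)\le|\langle u(s),W\rangle|+s^2\le\Gamma-\sigma^2. \tag{7}
$$

There are three cases.

- If $f(Y)\ge f(x+zg)$, then (A2) gives $b\le z^2/2\le\Gamma$.
- If $f(Y)\le f(x+(z-\gamma)g)$, then (7) with $s=z-\gamma$ gives $a\gamma\le\Gamma$.
- Otherwise, by continuity, $f(Y)=f(x+sg)$ for some $s\in[z-\gamma,z]$. Then (A2) and (7) give $b\le a(z-s)+s^2/2\le\Gamma$.

Using (6) in the second case, we find that in every case

$$
b_+\le\Gamma\big(1+|z|/\gamma+Z\big)+\tfrac12\gamma^2Z^2. \tag{8}
$$

**Step 3: taking expectations.** By Minkowski's inequality, Hölder's inequality and (2),

$$
\|\Gamma\|_{L^2}\le2\|\sigma\|_{L^4}^2+\int_{\mathbb R}\mathbb P(\sigma\ge|s|)^{1/4}\,\|\langle u'(s),W\rangle\|_{L^4}\,ds\le C\gamma^2 .
$$

By (2) and (5), the second moments of $z/\gamma$ and $Z$ are bounded by universal constants. Applying Cauchy–Schwarz to (8) gives $\mathbb Eb_+\le C_1\gamma^2$. The last claim follows because $\mathbb EB_f(x,Y)=\mathbb Ef(Y)-f(x)$. ∎

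### A.3 Proof of Proposition 3

Let $\mu$ be the distribution of $Y$. Set

$$
\eta=(\gamma/2)^3,\qquad\theta=2\gamma^2\log(e/\eta),\qquad C_2=4C_1+6 .
$$

Let $D$ be the set of $y\in\mathcal X$ for which

$$
\mathbb E_f\big(|B_f(x,y)|-\theta\big)_+>\psi(y)+C_2\gamma^2 .
$$

We claim that $\mu(D)<\eta$.

Suppose not, and take $A\subseteq D$ from Proposition 1(b). Put $x'=x_A$, and let $Y'\sim\mu(\cdot\mid A)$ be independent of $f$. Then $x'\in\mathcal X$ and $\|x'-x\|^2\le\theta$.

Write $\nabla f(x')-\nabla f(x)=\|x'-x\|\,v_f$ with $\|v_f\|\le1$. Identity (1) and the inequality $|st|\le(s^2+t^2)/2$ give

$$
\big(|B_f(x,Y')|-\theta\big)_+\le|B_f(x',Y')|+\tfrac12\langle v_f,Y'-x'\rangle^2. \tag{9}
$$

The distribution of $Y'$ is $\sqrt2\gamma$-localized. By (2), the last term of (9) has expectation at most $2e\gamma^2\le6\gamma^2$. For the other term, independence and Proposition 2 give

$$
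\begin{aligned}
\mathbb E|B_f(x',Y')|&=\mathbb EB_f(x',Y')+2\,\mathbb E\big[B_f(x',Y')_-\big]\\
&\le\mathbb E\psi(Y')-\psi(x')+4C_1\gamma^2 .
\end{aligned}
$$

Since $\psi(x')\ge0$, the left side of (9) has expectation at most $\mathbb E\psi(Y')+C_2\gamma^2$. This contradicts $Y'\in D$ and proves the claim.

If $|B_f(x,y)|\ge2\theta$, then $|B_f(x,y)|\le2(|B_f(x,y)|-\theta)$. Combined with $|B_f(x,y)|\le\frac12\|y-x\|^2$, this shows that for all $y$,

$$
B_f(x,y)^2\le4\theta^2+\|y-x\|^2\big(|B_f(x,y)|-\theta\big)_+ .
$$

Use this bound outside $D$, and use $B_f(x,y)^2\le4$ on $D$. We obtain

$$
\mathbb E\big[B_f(x,Y)^2\big]\le4\theta^2+4\eta+\mathbb E\Big[\|Y-x\|^2\big(\psi(Y)+C_2\gamma^2\big)\Big].
$$

Finally, $\theta^2+\eta\le C\gamma^3$ for $0<\gamma\le2$. ∎

## B Proofs for the minimax algorithm

### B.1 Proof of Proposition 4

**Construction.** If $r_j=1$, let $\mathcal N_j$ be the trivial partition. Otherwise, take an $r_j$-net of the unit ball with at most $(3/r_j)^d$ points, and let $\mathcal N_j$ record a net point nearest to $U$. In both cases,

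$$
\mathbb E\big\|U-\mathbb E[U\mid\mathcal N_j]\big\|^2\le r_j^2,\qquad\gamma_j^2H(\mathcal N_j)\le r_j^2\log(3/r_j). \tag{10}
$$

Set $\mathcal P_{-1}^j=\mathcal N_j$, $m_{-1}^j=\mathbb E[U\mid\mathcal N_j]$ and $\mathcal P_t^0=\mathcal F_t$. For $t\ge0$ and $j\ge1$, obtain $\mathcal P_t^j$ by applying Proposition 1(a), with parameter $\gamma_j$, to the common refinement $\mathcal P_t^{j-1}\vee\mathcal P_{t-1}^j$.

**Property (i).** On any event that is a union of cells of $\mathcal P$, the vectors $U$ and $\mathbb E[U\mid\mathcal P]$ have the same conditional mean. So (i) follows from Proposition 1(a) when $j\ge1$. For $j=0$, it holds because $\mathcal X$ has diameter at most $2=\gamma_0$.

**Property (ii).** The array $m_t^j$ is a martingale in each index. Orthogonality of increments and $\|U\|\le1$ give the first inequality. Together with (10), orthogonality also gives

$$
\sum_{t=0}^T\mathbb E\|m_t^j-m_{t-1}^j\|^2\le r_j^2, \tag{11}
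$$

which contains the second.

**Property (iii).** Put $k_{t,j}=H(\mathcal P_t^j\mid\mathcal P_t^{j-1}\vee\mathcal P_{t-1}^j)$. Proposition 1(a) and orthogonality give

$$
\gamma_j^2k_{t,j}\le\mathbb E\|m_t^j-m_{t-1}^j\|^2 .
$$

By (10) and (11), the total cost $k_j=H(\mathcal N_j)+\sum_{t=0}^Tk_{t,j}$ of level $j$ satisfies

$$
\gamma_j^2k_j\le r_j^2\log(3e/r_j).
$$

Fix $j$ and let $H_t=H(\mathcal P_t^j\mid\mathcal F_t)$. The chain rule over levels gives $H_0\le\sum_{i=1}^j\big(H(\mathcal N_i)+k_{0,i}\big)$. For $t\ge1$, it gives

$$
\begin{aligned}
H_t&=H(\mathcal P_{t-1}^j\mid\mathcal F_t)+\sum_{i=1}^jH(\mathcal P_t^i\mid\mathcal P_t^{i-1}\vee\mathcal P_{t-1}^j)\\
&\le H_{t-1}-I_{t,j}+\sum_{i=1}^jk_{t,i}.
\end{aligned}
$$

The inequality holds because $\mathcal P_{t-1}^j$ refines $\mathcal P_{t-1}^i$. Summing over $t$ and using $H_T\ge0$ yields $\sum_tI_{t,j}\le\sum_{i=1}^jk_i$. Since $\sum_{j\ge i}\gamma_j^2\le\frac43\gamma_i^2$, property (iii) follows. ∎

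### B.2 Proof of Theorem 1

We first bound the expected regret of (3) under a fixed prior.

Fix a round $t$ and abbreviate

$$
f=f_t,\qquad y_j=m_{t-1}^j,\qquad\delta_j=y_j-y_{j-1},\qquad\Delta_j=m_t^j-m_{t-1}^j .
$$

All the points $y_j$ lie in $\mathcal X$. Put $\psi=\bar f_t-\min_{\mathcal X}\bar f_t$. Let $f'$ have the same conditional distribution as $f$ given $\mathcal F_{t-1}$, and let it be conditionally independent of everything else.

Since $y_0$ is $\mathcal F_{t-1}$-measurable, $\mathbb Ef'(y_0)=\mathbb Ef(y_0)$. The martingale property in $j$ gives $\mathbb E\langle\nabla f'(y_{j-1}),\delta_j\rangle=0$. Therefore

$$
\mathbb Ef(x_t)=\mathbb Ef'(y_J)-\mathbb E\psi(y_J)=\mathbb Ef(y_0)+\sum_{j=1}^J\mathbb EB_{f'}(y_{j-1},y_j)-\mathbb E\psi(y_J).
$$

For the comparator, telescoping along $y_0,\dots,y_J,U$ and summing the linear terms by parts gives

$$
f(U)=f(y_0)+\sum_{j=1}^JB_f(y_{j-1},y_j)+B_f(y_J,U)+\xi,
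$$

where

$$
\xi=\langle\nabla f(y_0),U-y_0\rangle+\sum_{j=1}^J\langle\nabla f(y_j)-\nabla f(y_{j-1}),\,U-y_j\rangle .
$$

The expected regret in round $t$ is thus $\mathrm{(I)}_t+\mathrm{(II)}_t+\mathrm{(III)}_t$, where

$$
\mathrm{(I)}_t=-\mathbb E\xi,\qquad\mathrm{(II)}_t=-\mathbb EB_f(y_J,U),
$$

$$
\mathrm{(III)}_t=\sum_{j=1}^J\mathbb E\big[B_{f'}(y_{j-1},y_j)-B_f(y_{j-1},y_j)\big]-\mathbb E\psi(y_J).
$$

**Term (I).** In the term of $\xi$ with index $j$, everything except $U$ is $\mathcal P_t^j$-measurable. Conditioning on this partition replaces $U-y_j$ by $\Delta_j$. By (A2),

$$
\mathrm{(I)}_t\le(G+1)\,\mathbb E\|\Delta_0\|+\sum_{j=1}^J\mathbb E\big[\|\delta_j\|\,\|\Delta_j\|\big].
$$

By Proposition 4(ii), the sum of $\mathbb E\|\delta_j\|^2$ over both indices is at most $T$. The corresponding sum of $\mathbb E\|\Delta_j\|^2$ is at most $\sum_jr_j^2\le\Lambda$, and $\sum_t\mathbb E\|\Delta_0\|^2\le1$. Cauchy–Schwarz gives

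$$
\sum_t\mathrm{(I)}_t\le(G+1)\sqrt T+\sqrt{T\Lambda}. \tag{12}
$$

**Term (II).** Apply (1) with intermediate point $m_t^J$, and condition on $\mathcal P_t^J$. This fixes $f$, and the inner product in (1) has mean zero. By Propositions 4(i) and 2,

$$
\mathrm{(II)}_t\le C_1\gamma_J^2+\tfrac12\mathbb E\|\Delta_J\|^2 .
$$

Hence

$$
\sum_t\mathrm{(II)}_t\le C_1\gamma_J^2T+\tfrac12. \tag{13}
$$

**Term (III).** Put $\lambda=\gamma_J^2/8$ and $\lambda_j=\lambda/\gamma_j^2$, so that $\sum_{j=1}^J\lambda_j\le1/6$.

The Donsker–Varadhan inequality states that $\mathbb E_P\varphi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^{\varphi}$. Apply it conditionally on $\mathcal F_{t-1}$. Take $P$ to be the joint distribution of $f$ and the cell of $\mathcal P_{t-1}^j$, take $Q$ to be the product of its marginals, and let $\varphi=-\lambda_jB_f(y_{j-1},y_j)$. Since $|\varphi|\le1$, we have $\log\mathbb E_Qe^\varphi\le\mathbb E_Q\varphi+\mathbb E_Q\varphi^2$. After averaging over $\mathcal F_{t-1}$,

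$$
\mathbb E\big[B_{f'}(y_{j-1},y_j)-B_f(y_{j-1},y_j)\big]\le\frac{I_{t,j}}{\lambda_j}+\lambda_j\,\mathbb E\big[B_{f'}(y_{j-1},y_j)^2\big]. \tag{14}
$$

On each cell of $\mathcal P_{t-1}^{j-1}$, the vector $y_j$ is independent of $f'$. Its distribution there is $2\gamma_j$-localized with mean $y_{j-1}$. Proposition 3 gives

$$
\mathbb E\big[B_{f'}(y_{j-1},y_j)^2\big]\le\mathbb E\Big[\|\delta_j\|^2\big(\psi(y_j)+C\gamma_j^2\big)\Big]+C\gamma_j^3 .
$$

On each cell of $\mathcal P_{t-1}^j$, the distribution of $y_J$ is $\gamma_j$-localized with mean $y_j$. Proposition 2, averaged over $f'$, gives

$$
\psi(y_j)\le\mathbb E[\psi(y_J)\mid\mathcal P_{t-1}^j]+C_1\gamma_j^2 .
$$

Since $\|\delta_j\|^2\le4$ and $\psi(y_J)\ge0$, the last two displays imply

$$
\mathbb E\big[B_{f'}(y_{j-1},y_j)^2\big]\le4\,\mathbb E\psi(y_J)+C\gamma_j^2\big(\mathbb E\|\delta_j\|^2+\gamma_j\big).
$$

Substitute this into (14) and sum over $j$. The coefficient of $\mathbb E\psi(y_J)$ in the resulting bound on $\mathrm{(III)}_t$ is $4\sum_j\lambda_j-1<0$, so that term can be dropped. Also, $\sum_{j=1}^J(\mathbb E\|\delta_j\|^2+\gamma_j)\le3$. Thus

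$$
\mathrm{(III)}_t\le\frac1\lambda\sum_{j=1}^J\gamma_j^2I_{t,j}+C\lambda .
$$

By Proposition 4(iii),

$$
\sum_t\mathrm{(III)}_t\le C\big(\Lambda/\gamma_J^2+\gamma_J^2T\big). \tag{15}
$$

**Choice of $J$.** Let $J$ be the least integer with $\gamma_J^2\le\sqrt{\ell/T}$. Since $\log2\le\ell\le T$, we have

$$
1\le J\le C\log(2T),\qquad\gamma_J^2>\tfrac14\sqrt{\ell/T}.
$$

By (4), $\Lambda\le C\ell$. Adding (12), (13) and (15) shows that (3) has expected regret at most $G\sqrt T+C\sqrt{T\ell}$ under every prior.

**Return to the worst case.** Rounding the decisions (3) to $\mathcal X_\epsilon$ costs at most $(G+1)\epsilon T$. The minimax theorem transfers the resulting bound to the optimal mixed strategy, for every sequence in $\mathcal Q_\epsilon^T$. Replacing the true losses by their approximations changes the regret by at most $2\epsilon T$. Taking $\epsilon\le1/((G+3)T)$ and rescaling as in Remark 3 completes the proof. ∎

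## C Proofs for the lower bound

Let $K=2^{13}$, and let $P_V$ denote orthogonal projection onto a subspace $V$.

**Lemma 1.** Let $E$ be an $n$-dimensional subspace of $\mathbb R^d$, where $n$ is a positive multiple of $K$. There is a finite family $\mathcal V(E)$ of at least $e^{n/1024}$ subspaces of $E$, each of dimension $n/K$, such that any two distinct members $V,V'$ satisfy

$$
\|P_Vx\|^2+\|P_{V'}x\|^2\le\tfrac98\|x\|^2\qquad\text{for all }x\in\mathbb R^d. \tag{16}
$$

*Proof.* Call $V$ and $V'$ *compatible* if $\langle v,v'\rangle\le1/8$ for all unit vectors $v\in V$ and $v'\in V'$. In that case $vv^\top+v'v'^\top$ has norm at most $9/8$. Choosing $v,v'$ along the two projections of $x$ gives (16).

Fix $V$, and let $V'$ be its image under a uniformly random orthogonal map of $E$. The unit sphere of $V$ has a $1/4$-net of size at most $9^{n/K}$, whose image is such a net for $V'$. The largest inner product between the two spheres is at most twice the largest between the nets.

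For a fixed unit vector $v$ and a uniform unit vector $w$ in dimension $n$, we have $\mathbb P(\langle v,w\rangle\ge s)\le e^{-ns^2/2}$ (Ball 1997, Lemma 2.2). Taking $s=1/16$, the probability that $V$ and $V'$ are incompatible is at most

$$
81^{n/K}e^{-n/512}\le e^{-n/1024}.
$$

By a union bound, any pairwise compatible family with fewer than $e^{n/1024}$ members can be enlarged. ∎

For $\|x\|\le1$, inequality (16) shows that at most one $V\in\mathcal V(E)$ has $\|P_Vx\|^2>3/4$. Denote it by $V(x)$. If there is none, set $V(x)=\bot$.

**Lemma 2.** There are universal constants $c\in(0,1/4]$ and $\kappa\in(0,1]$ with the following property. For each $S\subseteq\mathcal V(E)$, there is a function $N_S:\mathbb R^d\to[0,1]$ such that:

(a) $\kappa N_S$ satisfies (A1) and (A2) with $G=0$ and $L=1$;

(b) $N_S(x)=0$ if $x$ is a unit vector in a member of $S$;

(c) $N_S(x)=1$ if $1-c/2\le\|x\|^2\le1$ and $V(x)\notin S$.

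*Proof.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[1,\infty)$. On the open ball $O=\{x:\|x\|^2<4/3\}$, define

$$
q_S(x)=\|x\|^2-c\sum_{V\in S}\chi(\|P_Vx\|^2).
$$

By (16), each point of $O$ has $\|P_Vx\|^2\ge3/4$ for at most one $V$. It therefore has a neighborhood on which all but at most one summand vanish. So the gradient and Hessian of the sum are bounded on $O$ by a universal constant. Choose $c\le1/4$ small enough that $q_S$ is convex on $O$.

Fix a smooth nondecreasing function $\rho$ that equals $0$ on $(-\infty,1-c]$ and $1$ on $[1-c/2,\infty)$. Put $N_S=\rho\circ q_S$ on $O$, and $N_S=1$ outside $O$.

Since $q_S(x)\ge\|x\|^2-c$ on $O$, we have $N_S(x)=1$ whenever $\|x\|^2\ge1+c/2$. Hence $N_S$ is smooth on $\mathbb R^d$, with Hessian bounded by a universal constant. It vanishes near the origin. Its sublevel sets at levels in $[0,1)$ are sublevel sets of $q_S$ in $O$, so they are convex. This proves (a) for a suitable $\kappa$.

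In case (b), $q_S(x)=1-c$. In case (c), $q_S(x)=\|x\|^2\ge1-c/2$. Both claims follow from the choice of $\rho$. ∎

### Proof of Theorem 2

It suffices to exhibit random loss sequences on which every learner has large expected regret.

**Two elementary bounds.** Let $\sigma_t$ be independent uniform signs. Consider either the losses $G\sigma_t\langle e_1,x\rangle$ or the losses $\frac12\sigma_t\langle e_1,x\rangle_+^2$. They are monotone functions of one coordinate and belong to $\mathcal Q$. In both cases the learner's expected loss is zero. Since $\mathbb E|\sum_t\sigma_t|\ge\sqrt{T/3}$,

$$
\mathrm{Reg}_T^*\ge\max\{G,\tfrac14\}\sqrt{T/3}. \tag{17}
$$

It remains to prove a lower bound of order $\sqrt{T\ell}$. Let

$$
M=\big\lfloor\log_K\min\{d,T^{1/4}\}\big\rfloor .
$$

If $M=0$, then $\ell$ is bounded by a universal constant and (17) suffices. Assume $M\ge1$, so that $M\ge\ell/C$. We use $M$ phases of length $\tau=\lfloor T/M\rfloor$, and set any remaining losses to zero. Since $2M\le K^M\le T^{1/4}$,

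$$
\tau\ge T/(2M)\ge K^{2M}.
$$

**The adversary.** Fix a subspace $E_0$ of dimension $K^M$. For $i=1,\dots,M$, draw $E_i$ uniformly from $\mathcal V(E_{i-1})$. Let $U$ be a unit vector in $E_M$, chosen as a function of $E_M$.

In phase $i$, put

$$
n=\dim E_{i-1},\qquad p=\frac c{8n},\qquad\eta=\frac n{64\sqrt\tau}\le\frac1{64}.
$$

Given the subspaces, draw the losses of this phase independently as follows.

- With probability $1-p$, the loss is $-\frac12\langle v,x\rangle_+^2$. Here $v$ is uniform among the vectors of a fixed orthonormal basis of $E_{i-1}$ and their negatives.
- With probability $p$, the loss is $\kappa N_S$. The set $S$ contains each member of $\mathcal V(E_{i-1})$ independently, with probability $\frac12+\eta$ for $E_i$ and $\frac12$ for every other member.

All these losses belong to $\mathcal Q$. Their conditional mean is

$$
F_i(x)=-\frac{1-p}{4n}\|P_{E_{i-1}}x\|^2+p\kappa\,\mathbb E_SN_S(x).
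$$

**The cost of a wrong guess.** Put $\beta=-\frac{1-p}{4n}+\frac{p\kappa}2$. Since $U$ is a unit vector in $E_i$, Lemma 2(b) gives

$$
F_i(U)\le\beta-p\kappa\eta .
$$

If $\|x\|^2<1-c/2$, then

$$
F_i(x)\ge-\frac{1-p}{4n}+\frac{(1-p)c}{8n}=-\frac{1-p}{4n}+(1-p)p\ge\beta .
$$

If $1-c/2\le\|x\|^2\le1$, then Lemma 2(c) gives

$$
F_i(x)\ge\beta-p\kappa\eta\,\mathbf 1\{V(x)=E_i\}.
$$

Consequently, for every $x$ in the unit ball,

$$
F_i(x)-F_i(U)\ge p\kappa\eta\,\mathbf 1\{V(x)\ne E_i\}. \tag{18}
$$

**The probability of a wrong guess.** Condition on $E_0,\dots,E_{i-1}$ and on the earlier phases. The subspace $E_i$ remains uniform on $\mathcal V(E_{i-1})$.

For any value of $E_i$, compare the distribution of the $\tau$ losses of the phase with the distribution obtained by setting $\eta=0$. The latter does not depend on $E_i$. The relative entropy between the two is at most

$$
\tau p\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\eta)\,\big\|\,\mathrm{Ber}(\tfrac12)\big)\le4\tau p\eta^2\le\frac n{4096}.
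$$

This also bounds the mutual information between $E_i$ and the losses of the phase. Let $x_t$ be the learner's decision in any round of the phase. Fano's inequality and $n\ge K$ give

$$
\mathbb P\big(V(x_t)=E_i\big)\le\frac{n/4096+\log2}{n/1024}\le\frac12 .
$$

**Summing over phases.** Given the subspaces, $x_t$ is independent of $f_t$. By (18), the expected regret against $U$ in each phase is at least

$$
\frac{\tau p\kappa\eta}2=\frac{c\kappa}{1024}\sqrt\tau .
$$

The same comparator $U$ serves in all $M$ phases. The total expected regret is therefore at least

$$
\frac{c\kappa}{1024}M\sqrt\tau\ \ge\ \frac{c\kappa}{1024}\sqrt{\frac{MT}2}\ \ge\ \frac{\sqrt{T\ell}}C .
$$

Combining this with (17) and rescaling as in Remark 3 proves the theorem. ∎
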